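# Plane Waves Refine Coarse Topographic Maps in a Two-Dimensional Excitatory Neural Field with Onset-Timing Plasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Retinal waves are believed to turn a coarse, chemically guided projection into a precise topographic map. Gale, Rodger, Small and Eglen modelled this with a neural field and timing-dependent plasticity, and argued that activity dictates the final organisation. Their calculation is linearised and one-dimensional, and it assumes that the projection is translation invariant at all times.

We prove a global form of this claim for a nonlinear variant of their model on the plane. Lateral connections are excitatory and subcritical, and the waves are straight fronts, each as frequent as its reversal. Plasticity depends on onset times through a window with a long depressing tail, and the Hebbian gain lies in a bistable range. The wave axes then decouple exactly, as in tomography. Every sufficiently strong projection within bounded distance of a linear map, however folded, becomes locally translation invariant, and all its arbors acquire the same power spectrum. If the initial errors are stationary, ergodic and symmetric in law, the synaptic kernel converges almost surely to one deterministic topographic map. For waves of a single speed and width, at fixed gain, we determine the arbor width up to constant factors.

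## 1 Introduction

In the mouse, molecular cues bring retinal axons to roughly the right place in the superior colliculus. Spontaneous waves of retinal activity then sharpen the projection [6]. In the $\beta2$ knock-out the waves are faster and wider, and the arbors remain large [12, 23]. A theory of this process should explain why the initial errors disappear and what sets the final precision.

Gale et al. [15] approached these questions by coupling Amari's neural field [1] to Robinson's timing-dependent plasticity rule [21]. They concluded that guidance supplies only a starting point, and that the waves, the lateral connections and the learning rule fix the outcome. Their analysis linearises the firing rate, works on a line, and takes the synaptic kernel to have the form $S(x-y)$ throughout development. The last assumption excludes folds and misplaced patches, so the map is ordered before learning begins. They left two dimensions and richer wave statistics for future work.

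Other analyses of map formation are mostly local or one-dimensional. Takeuchi and Amari [24] and Bressloff [4] study the linear stability of an ordered state under static stimuli, and Detorakis et al. [11] give stability conditions for a fixed stimulus. The Häussler–von der Malsburg equations have been treated by amplitude expansions [16, 17]. The classical ordering theorems for Kohonen's algorithm concern chains of neurons [8]. For moving inputs there are linear theories and simulations [2, 9], and a one-dimensional Gaussian equilibrium whose linear stability was checked numerically [13]. We know of no global convergence theorem for a wave-driven nonlinear neural field on a two-dimensional sheet.

This paper proves such a theorem. We keep the nonlinear field, the separation of time scales and the linear synaptic decay of [15], and change three ingredients:

- Lateral connections are excitatory, and too weak to sustain activity alone.
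- Waves are straight fronts, and plasticity responds to their onsets.
- The plasticity window has a long depressing tail. Proposition 2 shows that, for these fronts, a rapidly decaying window cannot sustain integrable arbors of positive weight.

As in [15], opposite directions are equally frequent. Speeds and widths may be random and may depend on the axis of travel. Under two explicit conditions on the Hebbian gain, every sufficiently strong projection within bounded distance of a linear map refines (Theorems 1 and 2). The bound on the initial errors is arbitrary. If the errors are stationary, ergodic and symmetric in law, the limit is a single deterministic map. Theorem 3 gives its width up to constants when the waves have one speed and width.

The main idea is that plane waves perform tomography. A front measures a Radon projection of an arbor, and Hebbian learning back-projects the response. By the Fourier slice theorem [20], waves along one axis then have no effect on the projections along any other, even in a nonlinear field. Back-projection has been used to measure receptive fields [18]; here it builds them. Each axis obeys an order-preserving equation in which a topographic map is a standing planar front. To study this front we adapt the barriers of Fife and McLeod [14] and Chen [7], the sliding argument of Berestycki and Hamel [3], and the heat-equation description of disturbed fronts in [10, 19, 22]. Those results do not cover our equation, which is nonlocal and does not smooth across the sheet, so we give full proofs. Table 1 lists the main symbols.

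| Symbol | Description |
|---|---|
| $S$, $W$ | Feed-forward and lateral kernels |
| $Q$, $u$, $U=Q(u)$ | Firing function, post-synaptic potential and rate |
| $A$; $\theta,c,\sigma$ | Pre-synaptic rate; wave direction, speed and width |
| $H$, $t_p$ | Plasticity window and its time scale |
| $M$ | Linear map underlying the coarse projection |
| $\gamma$, $m_+=2\bar m$ | Hebbian gain, stable total weight |
| $\varphi$, $\Phi$ | Centred half-plane weight and its limiting profile |

*Table 1: Notation.*

## 2 Model

**Representation of Topography.** Both sheets are copies of $\mathbb R^2$. The weight from the pre-synaptic point $y$ to the post-synaptic point $x$ at developmental time $T$ is $S(x,y,T)$. We call $S(x,\cdot,T)$ the arbor of $x$. As in [15], weights may take either sign.

Fix an invertible matrix $M$. A kernel is *topographic* if it equals $S_*(y-Mx)$, where $S_*$ is even, vanishes at infinity and has a positive projection on every axis.

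A *coarse map* is a bounded measurable $S_0\ge0$ that vanishes for $|y-Mx|>R$, for some finite $R$, and satisfies
$$\inf_x\int S_0(x,y)\,dy>m_-(\theta)\quad\text{for every direction }\theta .$$
The survival threshold $m_-$ is defined below. No continuity or order is assumed. A family of coarse maps is *uniform* if $R$, the bound on $S_0$ and such a lower bound on the weight can be chosen in common.

**Neural Field Theory.** On the fast time scale $t$ the weights are frozen and
$$u+\tau\,\partial_tu=W*Q(u)+\int S(x,y,T)A(y,t)\,dy,\qquad Q(u)=\frac{Q_{\max}}{1+e^{-\beta(u-u_{\rm th})}}. \tag{1}$$
The kernel $W\ge0$ is continuous, even and exponentially decaying. Its mass $w_0$ satisfies $0<w_0\sup Q'<1$.

**Input Stimulus.** Let $g_\sigma$ be the centred Gaussian density of variance $\sigma^2$. A wave with direction $\theta\in\mathbb S^1$, speed $c$ and width $\sigma$ is
$$A(y,t)=\int_{-\infty}^{ct-\theta\cdot y}g_\sigma(\xi)\,d\xi. \tag{2}$$
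This idealises the leading edge of a wave whose active region is longer than an arbor.

Directions occur with a bounded positive rate density $\rho(\theta)$. Given $\theta$, the pair $(c,\sigma)$ has law $\nu_\theta$, supported in a fixed compact subset of $(0,\infty)^2$. Both depend measurably on $\theta$. We assume that $\rho(-\theta)=\rho(\theta)$ and $\nu_{-\theta}=\nu_\theta$.

**Plasticity Windows.** At the developing retinogeniculate synapse, short latencies between burst onsets potentiate and long latencies depress [5]. We therefore apply Robinson's averaged rule to the onsets $\partial_tU$ and $\partial_tA$:
$$\tau'\partial_TS+\lambda S=\int_{\mathbb S^1}\rho(\theta)\int\!\!\iint H(s)\,\partial_tU(x,t+s)\,\partial_tA(y,t)\,ds\,dt\,d\nu_\theta\,d\theta. \tag{3}$$
Here $U$ is the bounded response to the wave in question. There is no noise term, and we choose the unit of $T$ so that $\tau'=\lambda$.

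With the convention $\hat f(\omega)=\int e^{-i\omega s}f(s)\,ds$, the window is given by
$$\hat H(\omega)=|\omega|\,\hat G(\omega), \tag{4}$$
where $G$ is any exponentially decaying probability density. Its variance is $t_p^2$. The integral against $H$ is understood through Parseval's identity.

A centred Gaussian $G$ gives a symmetric window that potentiates at short lags and depresses at long ones. A one-sided exponential gives $H(s)\sim1/(\pi t_ps)$ near zero, the sign pattern of spike-timing-dependent plasticity. Both have the tail $-1/(\pi s^2)$.

**Regularisation.** Let $u_p$ solve $u_p=p+w_0Q(u_p)$, and put
$$\gamma(\theta)=\frac{4\pi\rho(\theta)}{\lambda}\int c^2\,d\nu_\theta,\qquad F(p)=\gamma(\theta)\,[Q(u_p)-Q(u_0)]. \tag{5}$$
We write $\mathbb E$ for the average under the probability proportional to $c^2\nu_\theta$. Two conditions on the gain will be used.

**(A)** For every $\theta$, the equation $F(p)=p$ has three roots $0<m_-<m_+$.

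**(B)** For every $\theta$, with $\bar m=m_+/2$ and $n(p)=\frac12[F(\bar m+p)-F(\bar m-p)]$, we have $n'(0)>1$ and $n(p)>p$ on $(0,\bar m)$.

Condition (A) is assumed throughout, except in Proposition 2. The derivative $F'=\gamma Q'/(1-w_0Q')$ is strictly unimodal. Rolle's theorem therefore gives $F'(0)<1$ and $F'(m_+)<1$, and hence $n'(\pm\bar m)<1$.

These conditions are easily met. The graph of $F$ is symmetric about its point above $p_c=u_{\rm th}-w_0Q_{\max}/2$, and is strictly concave to the right of $p_c$. Suppose $p_c>0$, and let $\gamma_*$ be the gain for which $F(2p_c)=2p_c$. Then the roots are $0,p_c,2p_c$, and $n$ is strictly concave on $(0,\bar m)$. So (A) and (B) hold with nondegenerate roots, and they persist for all gains in an open interval around $\gamma_*$. Speeds, widths and time constants enter the conditions only through $\gamma$.

## 3 Analysis

We mostly work on one axis $\pm\theta$, and constants may depend on it. Unmarked norms are supremum norms, and $\hat S$ is the transform in $y$. The technical lemmas are in Appendix A.

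**Activity Dynamics.** Let $P_\theta(x,\xi,T)$ be the weight that $x$ receives from the half-plane $\theta\cdot y<\xi$. By the Fourier slice theorem, the measure $d_\xi P_\theta$ has transform $k\mapsto\hat S(x,k\theta,T)$.

Arbors need not remain absolutely integrable, so we take this as the definition of $P_\theta$. It amounts to integrating along the wavefront first. By a *solution* we mean a kernel whose slices $d_\xi P_\theta$ are positive measures, with mass bounded on bounded time intervals, and which satisfies the transform of (3) on every line through the origin.

Put $\xi=ct$. The input in (1) is then $g_\sigma*P_\theta$. Define
$$u=E_c*\big(W*Q(u)+g_\sigma*P\big),\qquad \mathcal F[P]=\gamma\,\mathbb E\,\big[G_c*g_\sigma*(Q(u)-Q(u_0))\big], \tag{6}$$
where $E_c(\xi)=(c\tau)^{-1}e^{-\xi/c\tau}1_{\xi>0}$ and $G_c(\xi)=c^{-1}G(-\xi/c)$. The kernel $W$ acts in $x$ and the others act in $\xi$.

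The first equation in (6) is (1) in integral form. It is a contraction, so it has one bounded solution. The operator $\mathcal F$ is Lipschitz, preserves order and commutes with translations (Lemma 1). On constants it equals $F$.

**Synaptic Dynamics.** Let $\mathcal R$ denote reflection in $\xi$.

**Proposition 1.** *Each coarse map generates a unique solution. The functions $P=P_\theta$ and $m=P_\theta(x,+\infty,T)$ obey the closed system*
$$\partial_Tm=-m+\mathcal F[m],\qquad \partial_TP=-P+\tfrac12\big(\mathcal F[P]+\mathcal F[m]-\mathcal R\mathcal F[m-\mathcal RP]\big). \tag{7}$$

*Proof.* Put $f_\theta=\partial_\xi Q(u)$. One wave contributes
$$\frac c{2\pi}\int e^{ik\theta\cdot y}\,\overline{\hat H(ck)}\,\hat g_\sigma(k)\,\hat f_\theta(x,k)\,dk$$
to (3). The integral over $\theta$ is a Fourier inversion in polar coordinates. The right side of (3) therefore has the following transform at $k\theta$:
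$$\frac{2\pi\rho(\theta)}{|k|}\int c\,\hat g_\sigma(k)\Big[\overline{\hat H(ck)}\,\hat f_\theta(x,k)+\hat H(ck)\,\hat f_{-\theta}(x,-k)\Big]\,d\nu_\theta. \tag{8}$$
By (4), the factor $|k|$ cancels. After division by $\lambda$, (8) is the transform of
$$\tfrac12\big(\partial_\xi\mathcal F[P_\theta]+\mathcal R\,\partial_\xi\mathcal F[P_{-\theta}]\big).$$
Since $P_{-\theta}=m-\mathcal RP_\theta$, integration in $\xi$ gives (7).

Conversely, (7) is a globally Lipschitz differential equation in the supremum norm. Picard iteration of its variation-of-constants form preserves measurability in $\theta$, monotonicity in $\xi$, and the limits $0$ and $m$. Formula (8) then reconstructs $S$. ∎

The factor $|\omega|$ in (4) is the ramp filter of tomography. The next result shows why a long tail is needed.

**Proposition 2.** *Let the waves be isotropic, with one speed and width. Replace (4) by any real window with $\int(1+|s|)|H(s)|\,ds<\infty$. Then (1)–(3) has no steady state with $\sup_x\int|S|\,dy<\infty$ and $\inf_x\int S\,dy>0$.*

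*Proof.* In such a state the contraction (6) shows that $f_\theta(x,\cdot)$ is integrable. Its integral is positive and independent of $\theta$. Formula (8) equals $\lambda\hat S(x,k\theta)$ for almost every $\theta$, so it must have a finite positive limit as $k\to0$.

If $\hat H(0)\ne0$, it diverges. If $\hat H(0)=0$, then $\hat H(ck)=i\alpha k+o(k)$ with $\alpha$ real. The two leading terms in the bracket cancel, and the limit is zero. ∎

**Standing Profiles.** Comparison with solutions of $m'=-m+F(m)$ shows that $m\to m_+$ exponentially, uniformly in $x$. We now centre the variables by setting
$$z=\xi-\theta\cdot Mx,\qquad \varphi=P-m/2,\qquad J\varphi(x,z)=-\varphi(-x,-z).$$
Because $W$ is even, (7) becomes
$$\partial_T\varphi=-\varphi+\mathcal N[\varphi]+\mathcal E,\qquad \mathcal N[\varphi]=\tfrac12\big(\mathcal F[\bar m+\varphi]+J\mathcal F[\bar m+J\varphi]\big). \tag{9}$$
The error $\mathcal E$ comes from replacing $m/2$ by $\bar m$, so $\|\mathcal E\|\le Ce^{-\epsilon T}$. The function $\varphi$ is non-decreasing and uniformly Lipschitz in $z$, and $|\varphi|\le m/2$. All these bounds are common to a uniform family. On constants, $\mathcal N$ equals $n$.

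A *profile* is an odd non-decreasing function $\Phi(z)$ with $\Phi=\mathcal N[\Phi]$ and $\Phi(\pm\infty)=\pm\bar m$.

A family of solutions is *localised* along $\theta$ if the following holds. For each $\eta>0$ there is a $Z$ such that $|\varphi\mp\bar m|\le\eta$ for $\pm z\ge Z$, for all $x$, all members and all large $T$. In words, almost all of each projected arbor stays in an interval of fixed length.

**Theorem 1.** *Assume (A).*

1. *Each axis has at most one profile. It is smooth, and $0<\Phi'\le Ce^{-\epsilon|z|}$.*
2. *If an axis has a profile, every uniform family of coarse maps is localised along it. If it has none, no coarse map is localised along it.*
3. *Under (B), every axis has a profile.*

*Proof.* Part 1 and the second statement of part 2 follow from Lemmas 3 and 5.

Suppose that a profile exists. The functions $P$ and $m-P$ vanish initially for $z<-R$ and $z>R$ respectively. By (7) and Lemma 1, each satisfies $\partial_Tv+v\le\Lambda*v$ for a finite measure $\Lambda$. Hence, at any fixed time, $\varphi\mp m/2\to0$ as $z\to\pm\infty$, uniformly in $x$ and in the family.

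Given a small $\eta$, we can therefore choose $T_1$ large and then $b$ large so that
$$\Phi(z-b)-\eta\le\varphi(x,z,T_1)\le\Phi(z+b)+\eta .$$
Lemma 4, applied with $\Psi=\Phi(z\pm b)$, gives
$$\Phi(z-C)-o(1)\le\varphi(x,z,T)\le\Phi(z+C)+o(1)\qquad(T\to\infty). \tag{10}$$
This proves part 2.

For part 3, consider the odd non-decreasing functions bounded by $\bar m$ with a fixed, sufficiently large Lipschitz constant. They form a compact convex set for locally uniform convergence. The map $v\mapsto(1-\epsilon)\mathcal N[v]+\epsilon\bar m\tanh$ is a continuous self-map of this set. By Schauder's theorem it has a fixed point $\Phi_\epsilon$.

The limit $p=\Phi_\epsilon(+\infty)$ satisfies $p=(1-\epsilon)n(p)+\epsilon\bar m$, so (B) forces $p=\bar m$. Choose $z_\epsilon>0$ with $\Phi_\epsilon(z_\epsilon)=\bar m/2$.

Suppose $z_\epsilon\to\infty$ along a sequence $\epsilon\to0$. A subsequence of $\Phi_\epsilon(z_\epsilon+\cdot)$ converges to a non-decreasing $v\ge0$ with $v=\mathcal N[v]$ and $v(0)=\bar m/2$. Its limit at $-\infty$ is a fixed point of $n$, and so is zero. This contradicts Lemma 2.

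Thus $z_\epsilon$ stays bounded. A limit of $\Phi_\epsilon$ is then an odd fixed point of $\mathcal N$ whose value at $+\infty$ is at least $\bar m/2$. That value is fixed by $n$, so it equals $\bar m$. ∎

**Convergence.** Suppose that every axis has a profile $\Phi_\theta$, and define
$$\hat S_*(k\theta)=\widehat{\Phi_\theta'}(k).$$
This is consistent because $\Phi_{-\theta}=\Phi_\theta$ and $\Phi'_\theta$ is even. It is measurable in $\theta$ because, by Lemma 5, $\Phi_\theta$ is the limit of the solution started from an even translation-invariant coarse map.

**Theorem 2.** *Assume (A) and (B), or more generally (A) and the existence of a profile on every axis. Then $S_*(y-Mx)$ is a smooth topographic steady state, and the following hold as $T\to\infty$.*

*(a) For every coarse map, every frequency $\kappa\ne0$ and every $L$,*
$$\sup_x\Big||\hat S(x,\kappa,T)|-|\hat S_*(\kappa)|\Big|\to0,\qquad \sup_{x,y}\,\sup_{|a|\le L}|S(x+a,y+Ma,T)-S(x,y,T)|\to0 .$$

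*(b) Let $S_0$ be a jointly measurable random member of a uniform family. Suppose that $x\mapsto S_0(x,Mx+\cdot)$ is stationary and ergodic, and that $S_0(-x,-y)$ has the same law as $S_0(x,y)$. Then almost surely, for every $L$,*
$$\sup_{|x|\le L}\,\sup_y|S(x,y,T)-S_*(y-Mx)|\to0 .$$

*(c) If two coarse maps agree outside a bounded set of $x$, their solutions satisfy $\sup_{x,y}|S-\tilde S|\to0$.*

For an example of (b), start from a topographic coarse map. Tile the post-synaptic sheet with squares of any size, with a uniformly random offset. Within each square, rotate or reflect the projection about the centre, independently and uniformly at random. All the resulting tears and mirror reversals are removed. Part (c) says that arbitrary rewiring of a bounded region is repaired, provided the result is still a coarse map.

*Proof.* By (8), $S=e^{-T}S_0+S_1$ with $|\hat S_1(x,\kappa,T)|\le Ce^{-\epsilon|\kappa|^2}$, where the constants do not depend on the axis. The same bound holds for $\hat S_*$. Together with Theorem 1, this shows that $S_*(y-Mx)$ is a smooth topographic steady state.

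The transform of $S(x,Mx+\cdot,T)$ at $k\theta$ is $\int e^{-ikz}\,d_z\varphi$. If non-decreasing functions converge uniformly to $\Phi(\cdot+b)$, these integrals converge to $e^{ikb}\widehat{\Phi'}(k)$. By dominated convergence in $\kappa$, uniform statements about arbors therefore follow from the corresponding statements about $\varphi$ on almost every axis. For the suprema over $x$ and $a$, we apply this along arbitrary sequences $(x_j,a_j,T_j)$.

(a) By Theorem 1 and Lemma 5, any such sequence has a subsequence along which $\varphi(x_j,\cdot,T_j)$ and $\varphi(x_j+a_j,\cdot,T_j)$ converge uniformly to the same translate of $\Phi$. Both claims follow.

(b) Fix $\theta$ and $\epsilon>0$. Lemma 6 provides a deterministic time $T_1$ and the bounded field $b(x)=\Phi^{-1}(\varphi(x,0,T_1))$. For $T\ge T_1$, the function $\varphi$ stays within $\epsilon$ of $\Phi(z+V)$, where $V$ is a heat evolution of $b$.

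System (7) commutes with translations, so $b$ is stationary and ergodic. Replacing $S_0$ by $S_0(-x,-y)$ replaces $\varphi$ by $J\varphi$, and $b(x)$ by $-b(-x)$. Hence $b$ has mean zero.

By Wiener's ergodic theorem [25], the averages of a bounded stationary ergodic field over growing concentric balls converge almost surely to its mean. After a linear change of variables, the heat kernel is a mixture of such averages. Thus $V(0,T)\to0$ almost surely.

Letting $\epsilon\to0$ along a sequence gives $\varphi(0,\cdot,T)\to\Phi$ uniformly, almost surely. By Fubini's theorem, this holds almost surely for almost every $\theta$. This proves (b) at $x=0$, and (a) extends it to $|x|\le L$.

(c) Apply Lemma 6 to the family consisting of the two maps. By Lemma 1 and Gronwall's inequality, their difference at time $T_1$ tends to zero as $|x|\to\infty$. So does $b-\tilde b$, and its heat evolution therefore tends to zero uniformly. Hence $\limsup\|\varphi-\tilde\varphi\|\le2\epsilon$ for every $\epsilon$. ∎

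### 3.1 Parameter Analysis

Define the arbor width $\Omega_\theta$ along $\theta$ as the standard deviation of the density $\Phi'_\theta/m_+$.

**Theorem 3.** *Under (A) and (B),*
$$\Omega_\theta^2\ge\mathbb E\,[\sigma^2+c^2t_p^2].$$
*Suppose also that the waves along $\theta$ have a single speed and width. Write $W=r^{-2}W_1(\cdot/r)$ and $G=t_p^{-1}G_1(\cdot/t_p)$. Then*
$$C^{-1}\ell\le\Omega_\theta\le C\ell,\qquad \ell=\sigma+c(\tau+t_p)+r|M^{\mathsf T}\theta|,$$
*where $C$ depends only on $Q$, $\gamma(\theta)$, $W_1$ and $G_1$.*

*Proof.* By (9), $\Phi'$ is the even part of $\mathbb E[G_c*g_\sigma*\gamma\,\partial_zQ(u)]$. Each $\gamma\,\partial_zQ(u)$ is non-negative and has mass $m_+$. Variances add under convolution, which gives the first bound.

On functions of $z$ alone, $\mathcal N$ depends on the lengths only through $(\sigma,c\tau,ct_p,rM^{\mathsf T}\theta)$. We rescale $z$ so that $\ell=1$, and these parameters then lie in a bounded set.

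For the lower bound, use $\Phi'=\mathcal N'[\Phi]\Phi'$ and keep only the term $j=1$ of the series (12) in Lemma 1. Replace $Q'(u)$ by its minimum on $[u_0,u_{m_+}]$. This bounds $\Phi'$ below by its convolution with a kernel of fixed mass. The variance of that kernel is
$$2\sigma^2+2c^2\tau^2+c^2t_p^2+w_0^{-1}\!\int(\theta\cdot Ma)^2W(a)\,da\ \ge\ C^{-1}.$$
Hence $\Omega\ge C^{-1}$.

For the upper bound, let $\Lambda$ be the $z$-marginal of the kernel that bounds $\mathcal N'$ from above. By (12), its mass and second moment are uniformly bounded. Comparing $\Phi$ with the constant function $\Phi(z)$ gives
$$0\le n(\Phi(z))-\Phi(z)\le\int|\Phi(z-a)-\Phi(z)|\,\Lambda(da)\qquad(z\ge0). \tag{11}$$
In particular $\int_0^\infty(n(\Phi)-\Phi)\,dz\le C$.

Let $\Phi(z_1)=\bar m/2$. We claim that $z_1\le C$. Otherwise, take a convergent sequence of parameters with $z_1\to\infty$. By Helly's theorem we may assume that $\Phi(z_1+\cdot)$ converges pointwise to a non-decreasing $v\ge0$, with $v(0)=\bar m/2$. The integral bound and (B) force $v(-\infty)=0$.

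The kernels $\Gamma_\eta$ of Lemma 2 converge weakly to an even measure of mass greater than one. This measure is not concentrated at zero, by the variance formula above. Inequality (13) passes to the limit against test functions, and its last term vanishes because the measures $\Lambda$ are tight. Lemma 2 now gives $v=0$, a contradiction.

Finally, $n(p)-p\ge C^{-1}(\bar m-p)$ on $[\bar m/2,\bar m]$. Multiplying (11) by $z$ and integrating over $z\ge z_1$ gives
$$\Omega^2=\frac4{m_+}\int_0^\infty z(\bar m-\Phi)\,dz\le C+C\iint|a|\,(|z|+|a|)\,\Phi'(z)\,dz\,\Lambda(da)\le C(1+\Omega).$$
Since $\Omega$ is finite by Theorem 1, it follows that $\Omega\le C$. ∎

## 4 Discussion

**Organisation.** In this model, the translation invariance assumed in [15] is a consequence of the dynamics. No noise is needed to sustain the map. Activity fixes the limiting power spectrum of every arbor, whatever the coarse map.

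Activity alone does not fix the phase. For any odd measurable function $b(\theta)$, multiplying $\hat S_*(k\theta)$ by $e^{ikb(\theta)}$ gives another steady state. Guidance must therefore be correct on average, and Theorem 2(b) gives a precise sense in which that is enough.

Proposition 1 also makes a testable prediction. Altering the waves along some axes leaves the Fourier components of the arbors along all other axes unchanged, at every stage of development.

**Refinement.** At fixed gain, the order of the final width is set by three lengths. These are the width of the front, the distance it travels during the membrane and plasticity times, and the lateral range measured in the retina. The size of the initial errors plays no part.

This supports the explanation of the $\beta2$ phenotype proposed in [15], since sufficiently fast or wide waves must produce wider arbors. The first bound in Theorem 3 also turns a measured width into an upper bound on $t_p$. The theorem does not assert monotonicity under small parameter changes. A comparison of genotypes must also account for the gain, which is proportional to $\rho c^2$.

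**Future Directions.** Our results do not cover the original combination in [15] of lateral inhibition, pulses and exponential windows. Inhibition destroys the comparison principle, and it can destabilise continuous maps [24]. Curved fronts, bounded tissue and sign constraints on individual weights couple the axes. Wild-type waves have a directional bias [23], which breaks the symmetry that holds our profiles stationary. It would be useful to know how much persistent guidance is needed to anchor a map under biased waves.

**Conclusion.** With excitatory lateral connections, reversible plane fronts, a ramp-filtered onset rule and a bistable gain, a nonlinear two-dimensional neural field refines every coarse map. For unbiased ergodic errors it reaches one topographic map, whose arbor is determined by the waves, the field and the learning rule.

## Appendix: A

Let $X$ be the space of bounded Borel functions of $(x,z)$. Put $\|f\|_j=\sup|f|/(1+|x|)^j$, and write $v^\pm=\max(\pm v,0)$. Convolutions with $\Gamma$ and $\Lambda$ are taken in $(x,z)$.

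**Lemma 1.** *Let $\mathcal M$ be $\mathcal F$ or $\mathcal N$. It is smooth on $X$ and commutes with translations, and $\mathcal N$ commutes with $J$. There is a finite measure $\Lambda$ with an exponential moment such that, for $f\ge0$,*
$$\Gamma*f\le\mathcal M'[\varphi]f\le\Lambda*f,\qquad|\mathcal M''[\varphi](f,1)|\le\Lambda*f .$$
*Here $\Gamma$ is a function with a positive lower bound on each compact set, and it depends on $\varphi$ only through a bound on $\|\varphi\|$. Moreover,*
$$\|\mathcal M^{(j)}[\varphi](f_1,\dots,f_j)\|_{n_1+\dots+n_j}\le C\prod_i\|f_i\|_{n_i},$$
*and every $z$-derivative of the output satisfies such a bound, including when $j=0$.*

*Proof.* The implicit function theorem applies to the contraction (6). Writing convolutions as operators, it gives
$$\mathcal F'[P]=\gamma\,\mathbb E\ G_c\,g_\sigma\,Q'(u)\sum_{j\ge0}\big(E_c\,W\,Q'(u)\big)^jE_c\,g_\sigma. \tag{12}$$
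Replacing $Q'(u)$ by $\sup Q'$ gives an upper kernel. It has an exponential moment because $\sup Q'\iint e^{\epsilon(|x|+|\xi|)}W(x)E_c(\xi)\,dx\,d\xi<1$ for small $\epsilon$.

Replacing $Q'(u)$ by its minimum over the bounded range of $u$ gives a lower kernel. The terms with $j\ge1$ have continuous densities whose sum is positive everywhere. Indeed, Gaussians are positive, and $W*W$ is positive near the origin.

Higher derivatives are finite sums of compositions and products of the same operators with the bounded multipliers $Q^{(i)}(u)$. This gives the bound on $\mathcal M''$, after enlarging $\Lambda$, and the weighted bounds. Derivatives in $z$ fall on the outer Gaussian. The shear from $\xi$ to $z$ and the reflection $J$ preserve all these properties. ∎

We use three consequences repeatedly. First, $\mathcal M[\varphi]$ and $\mathcal M'[\varphi]1$ are continuous under bounded pointwise convergence of $\varphi$. Second, the derivatives extend to functions of polynomial growth in $x$. Third, (9) has a comparison principle, by Gronwall's inequality applied to the negative part of a difference.

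**Lemma 2.** *Assume (B). For small $\eta>0$ there is an even measure $\Gamma_\eta$ on $\mathbb R$, of mass greater than one and not concentrated at zero, such that every bounded function $v(z)$ satisfies*
$$\mathcal N[v]\ge\Gamma_\eta*\min(v^+,\eta)-\Lambda*v^-. \tag{13}$$
*Let $\Gamma_0$ be any finite positive measure with these three properties. If $v\ge0$ is bounded and non-decreasing, $v(-\infty)=0$, and $v\ge\Gamma_0*\min(v,\eta)$ almost everywhere, then $v=0$.*

*Proof.* In (12), replace $Q'(u)$ by its minimum on $[u_{\bar m-\eta},u_{\bar m+\eta}]$. Let $\Gamma_\eta$ be the even part of the resulting $z$-marginal. Its mass tends to $F'(\bar m)=n'(0)>1$ as $\eta\to0$. Since $\mathcal N[0]=0$, we have $\mathcal N[v]\ge\Gamma_\eta*v$ for $0\le v\le\eta$. Monotonicity and Lemma 1 give (13).

For the second statement, restrict $\Gamma_0$ to a large symmetric interval, keeping its three properties. Let
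$$\phi(z)=\cos\big(\pi(z-z_0)/2L\big)\,1_{|z-z_0|\le L}.$$
For large $L$ we have $\Gamma_0*\phi\ge\alpha\phi$, where $\alpha=\hat\Gamma_0(\pi/2L)>1$. If $z_0$ is sufficiently negative, then $v\le\eta$ on the relevant interval, and
$$\int v\phi\ge\int(\Gamma_0*v)\,\phi=\int v\,(\Gamma_0*\phi)\ge\alpha\int v\phi .$$
So $v$ vanishes on a half-line. That half-line cannot have a finite endpoint. Since $\Gamma_0$ has mass on both sides of zero, the inequality would make $v$ positive just to the left of it. ∎

Given a profile, write $\mathcal K=\mathcal N'[\Phi]$, and let $K$ be its restriction to functions of $z$. The operator $\mathcal K$ commutes with $J$ and with translations in $x$. As $|z|\to\infty$, $\mathcal K1$ tends to $n'(\bar m)<1$. Fix $\mu>0$ and $Z$ such that $\mathcal K1\le1-2\mu$ for $|z|\ge Z$.

**Lemma 3.**

1. *A profile is smooth, with bounded derivatives, and $0<\Phi'\le Ce^{-\epsilon|z|}$.*
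2. *Let $v$ be continuous and of polynomial growth in $x$, with $v\ge-C(1+|x|)$ and $v\ge\mathcal Kv$. If $v/\Phi'$ attains its infimum over $|z|\le Z$, then $v$ is a multiple of $\Phi'$.*
3. *On $C_b(\mathbb R)$, the range of $I-K$ is complemented by $\mathbb R\Phi'$. Every odd function has an odd preimage. If a function has bounded derivatives of all orders, so do its preimages.*

*Proof.* Smoothness follows from Lemma 1. Differentiating the profile equation gives $\Phi'=\mathcal K\Phi'\ge\Gamma*\Phi'>0$.

We first prove an exterior principle. Suppose that $v$ satisfies the growth bounds of part 2, that $v\ge0$ on $|z|\le Z$, and that $v\ge\mathcal Kv$ elsewhere. We claim that $v\ge0$ everywhere. For small $\epsilon$, the weight $\omega=1+\epsilon|x|$ satisfies $\mathcal K\omega\le(1-\mu)\omega$ on $|z|\ge Z$. Hence $\iota=\sup v^-/\omega$ satisfies $\iota\le(1-\mu)\iota$, so $\iota=0$.

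Similarly, $\mathcal Ke^{-\epsilon|z|}\le e^{-\epsilon|z|}$ on $|z|\ge Z$ for small $\epsilon$. Applying the exterior principle to $Ce^{-\epsilon|z|}-\Phi'$ completes part 1.

For part 2, subtract a multiple of $\Phi'$ so that $v\ge0$ on $|z|\le Z$, with equality at some point. Then $v\ge0$ everywhere. At that point $0\ge\mathcal Kv\ge\Gamma*v$, so $v=0$.

For part 3, let $\varrho$ be a continuous compactly supported cut-off with values in $[0,1]$, equal to one on $[-Z,Z]$. Then $\varrho K$ is compact by the Arzelà–Ascoli theorem, and $\|(1-\varrho)K\|<1$. Thus $I-K$ is Fredholm of index zero. By part 2, its kernel is $\mathbb R\Phi'$, and $\Phi'$ is not in its range.

The range is therefore the kernel of a unique functional $\pi$ with $\pi(\Phi')=1$. Reflection commutes with $K$ and fixes $\Phi'$, so it fixes $\pi$. Hence $\pi$ annihilates odd functions, and the odd part of a preimage is again a preimage. Regularity follows from $v=Kv+f$ and Lemma 1. ∎

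**Lemma 4.** *Given a profile, there are $\eta_0,C>0$ with the following property. Let $\Psi(x,z,T)$, for $T\ge T_1$, be $C^1$ in $(z,T)$, with $|\Psi|\le\bar m+1$. Suppose that for each $(x_0,T)$ there is a $b$ such that*
$$|\Psi-\Phi(z+b)|+|\partial_z\Psi-\Phi'(z+b)|\le\eta_0\qquad\text{for }|x-x_0|\le1/\eta_0 .$$
*Put $\mathcal D=\partial_T\Psi+\Psi-\mathcal N[\Psi]$. Let $\varphi$ solve (9), and suppose that for some $\eta\le\eta_0$,*
$$\varphi\le\Psi+\eta\ \text{ at time }T_1,\qquad\int_{T_1}^\infty(\|\mathcal D\|+\|\mathcal E\|)\,dT\le\eta .$$
*Then $\varphi\le\Psi(x,z+d(T),T)+\varepsilon(T)$, where $0\le d,\varepsilon\le C\eta$ and $\varepsilon(T)\to0$. The corresponding lower bound also holds.*

*Proof.* Choose $B$ so that $\mathcal K1\le1-2\mu+B\Phi'$ everywhere. By the bound on $\mathcal N''$ in Lemma 1, for small $\eta_0$,
$$\mathcal N'[\Psi+h]1\le1-\mu+B\,\partial_z\Psi\qquad\text{for all constants }|h|\le2\eta_0 .$$
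Define $\varepsilon$ and $d$ by
$$\varepsilon'=-\mu\varepsilon+\|\mathcal D\|+\|\mathcal E\|,\qquad d'=B\varepsilon,\qquad\varepsilon(T_1)=\eta,\quad d(T_1)=0 .$$
Then $\varepsilon\le2\eta$, $\varepsilon\to0$ and $d\le2B\eta/\mu$. The function $\bar\varphi=\Psi(x,z+d,T)+\varepsilon$ satisfies
$$\partial_T\bar\varphi+\bar\varphi-\mathcal N[\bar\varphi]\ \ge\ -\|\mathcal D\|+B\varepsilon\,\partial_z\Psi+\varepsilon'+\varepsilon-\varepsilon(1-\mu+B\,\partial_z\Psi)=\|\mathcal E\| .$$
The comparison principle gives the upper bound. The lower bound follows by reversing the signs of $d$ and $\varepsilon$. ∎

In Lemma 4 the functions $d$ and $\varepsilon$ can be chosen in common for a uniform family, by using the common bound on $\|\mathcal E\|$.

**Lemma 5.** *There is at most one profile. If a uniform family is localised, then a profile $\Phi$ exists. In that case, for any members $\varphi_j$, points $x_j$ and times $T_j\to\infty$, there is a subsequence along which*
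$$\varphi_j(x_j+x,z,T_j+T)\to\Phi(z+b)$$
*for some $b$, uniformly in $z$ and locally uniformly in $(x,T)$.*

*Proof.* Fix $L$. For $|a|,|t|\le L$ and $d\ge0$, put
$$\tilde\varphi(x,z,T)=\varphi(x+a,z-d,T+t),\qquad v_d=\varphi-\tilde\varphi .$$
Call $d$ *admissible* if $\liminf_{T\to\infty}\inf v_d\ge0$. The infimum runs over the family and over $x,z,a,t$.

*Step 1: only a bounded interval matters.* By Lemma 1 and $n'(\pm\bar m)<1$, there is a $\mu_1>0$ with the following property. If $\|\psi\|\le\bar m+1$, and $\psi$ is close enough to $\bar m$ or to $-\bar m$ on a large enough ball, then $\mathcal N'[\psi]1\le1-\mu_1$ at the centre of the ball.

By localisation there is a $Z_1$, independent of $d$, for which this applies at large times in two cases:

- At $z\ge Z_1$, it applies to all functions between $\varphi$ and $\max(\varphi,\tilde\varphi)$.
- At $z\le d-Z_1$, it applies to all functions between $\min(\varphi,\tilde\varphi)$ and $\tilde\varphi$.

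In either case, monotonicity gives
$$\partial_Tv_d+v_d\ge-(1-\mu_1)\|v_d^-\|-o(1).$$
Taking lower limits, we see that $d$ is admissible as soon as the defining inequality holds on $d-Z_1\le z\le Z_1$. In particular every $d>2Z_1$ is admissible.

*Step 2: sliding.* The admissible set is closed, by the Lipschitz bound in $z$. Let $d$ be its least element, and suppose that $d>0$.

If $\liminf_T\inf_{|z|\le Z_1}v_d>0$, then Step 1 makes a smaller value admissible. So there are members $\varphi_j$, shifts $(a_j,t_j)$, and points $(x_j,z_j,T_j)$ with $|z_j|\le Z_1$ and $T_j\to\infty$, at which the corresponding differences $v_j$ tend to zero.

Since $v_j\ge-o(1)$, Lemma 1 gives
$$\partial_Tv_j+v_j\ge\Gamma*v_j^+-o(1).$$
Integrate this at $(x_j,z_j)$ over $[T_j-L',T_j]$, for arbitrary fixed $L'$. It follows that $v_j(x_j+\cdot,\cdot,T_j+\cdot)\to0$ in $L^1$ on every bounded subset of $\mathbb R^3\times(-\infty,0]$.

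Summing $N$ translates of $v_j$, we find that
$$\varphi_j(x,z,T)-\varphi_j(x+Na_j,\,z-Nd,\,T+Nt_j)$$
tends to zero in $L^1$ on the set
$$|x-x_j|\le1,\qquad Z'\le z\le Z'+1,\qquad T_j-NL-1\le T\le T_j-NL .$$
Choose $Z'$ so that $\pm\varphi\ge\bar m/2$ for $\pm z\ge Z'$ at large times, and take $Nd>2Z'+1$. The displayed difference is then at least $\bar m$ on this set, a contradiction.

Hence $d=0$. Reversing the sign of $(a,t)$ shows that $\varphi(x+a,z,T+t)-\varphi(x,z,T)\to0$ uniformly.

*Step 3: limits.* By the Lipschitz bound and localisation, a subsequence of $\varphi_j(x_j,\cdot,T_j)$ converges uniformly. Its limit $\Phi_1$ is non-decreasing, with end values $\pm\bar m$. By Step 2, the convergence is locally uniform in $(x,T)$. Passing to the limit in the integrated form of (9) gives $\Phi_1=\mathcal N[\Phi_1]$.

*Step 4: uniqueness.* Let $\Phi_1$ and $\Phi_2$ be two such fixed points, and put $v_d=\Phi_1-\Phi_2(\cdot-d)$ for real $d$. The argument of Step 1 shows that $v_d\ge0$ whenever this holds on $[d-Z_1,Z_1]$. So there is a least $d$ with $v_d\ge0$. For this $d$ the function $v_d$ has a zero, since otherwise $d$ could be decreased. As $v_d\ge\Gamma*v_d$, it vanishes identically.

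Fixed points are thus unique up to translation. Taking $\Phi_2=J\Phi_1$ shows that one translate is odd. ∎

**Lemma 6.** *Suppose that a profile exists, and fix a uniform family. There is a positive definite matrix $D$ with the following property. For each $\epsilon>0$ there are $T_0$ and $T_1$ such that, for every member, $b(x)=\Phi^{-1}(\varphi(x,0,T_1))$ is uniformly bounded and*
$$|\varphi(x,z,T)-\Phi(z+V(x,T))|\le\epsilon\quad\text{for }T\ge T_1,\qquad V(\cdot,T)=e^{(T-T_1+T_0)D_{ij}\partial_i\partial_j}\,b .$$

*Proof.* Repeated indices are summed, and subscripts on $V$ denote derivatives in $x$. The notation $[\,\cdot\,]_0$ means evaluation at $x=0$.

*Step 1: correctors.* We seek functions $\chi_i,\chi_{ij},\psi_{ij}$ of $z$, and numbers $D_{ij}$, which satisfy the following equations, where $l_i=x_i\Phi'+\chi_i$:
$$\begin{aligned}(I-K)\chi_i&=\big[\mathcal K(x_i\Phi')\big]_0,\\ (I-K)\chi_{ij}+D_{ij}\Phi'&=\tfrac12\big[\mathcal K(x_ix_j\Phi'+x_i\chi_j+x_j\chi_i)\big]_0,\\ (I-K)\psi_{ij}&=\big[\mathcal K(\tfrac12x_ix_j\Phi''+x_j\chi_i')+\tfrac12\mathcal N''[\Phi](l_i,l_j)\big]_0 .\end{aligned} \tag{14}$$
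The function $x_i\Phi'$ is fixed by $J$, so the first right side is odd in $z$. Lemma 3 gives an odd solution $\chi_i$. The functions $l_i$, $x_ix_j\Phi''$ and $x_j\chi_i'$ are then fixed by $J$, so the third right side is also odd and $\psi_{ij}$ exists. By Lemma 3, the second equation is solvable and determines a symmetric $D$. All the correctors have bounded derivatives of every order.

*Step 2: positivity of $D$.* For a unit vector $e$, put
$$v=e_ie_j\big(\tfrac12x_ix_j\Phi'+x_i\chi_j+\chi_{ij}\big).$$
Equations (14) and translation invariance give $\mathcal Kl_i=l_i$ and $\mathcal Kv-v=(e\cdot De)\,\Phi'$ at every $x$.

The function $v$ depends only on $(e\cdot x,z)$ and is bounded below by $-C(1+|x|)$. On $|z|\le Z$, the ratio $v/\Phi'$ tends to $+\infty$ with $|e\cdot x|$, so it attains its infimum there. If $e\cdot De\le0$, Lemma 3 would make $v$ a multiple of $\Phi'$, which is false. So $D$ is positive definite.

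*Step 3: an approximate solution.* By (10), $b$ is defined and bounded independently of all large $T_1$. Put $\delta=(T-T_1+T_0)^{-1/2}$. The heat kernel gives $|\nabla^jV|\le C\delta^j$ for $j\le4$. Define
$$\Psi=\Phi(\zeta)+V_i\,\chi_i(\zeta)+V_{ij}\,\chi_{ij}(\zeta)+V_iV_j\,\psi_{ij}(\zeta),\qquad\zeta=z+V(x,T).$$

To estimate the residual at a given point, translate so that the point is $x=0$ and $V(0,T)=0$. With the derivatives of $V$ evaluated there, Taylor's theorem gives
$$\Psi-\Phi=V_i\,l_i+V_{ij}\big(\tfrac12x_ix_j\Phi'+x_j\chi_i+\chi_{ij}\big)+V_iV_j\big(\tfrac12x_ix_j\Phi''+x_j\chi_i'+\psi_{ij}\big)+O\big(\delta^3(1+|x|)^3\big).$$
It also gives $\|\Psi-\Phi\|_1=O(\delta)$ and $\|\Psi-\Phi-V_il_i\|_2=O(\delta^2)$. The weighted bounds of Lemma 1 then yield, at $x=0$,
$$\mathcal N[\Psi]=\Phi+\mathcal K(\Psi-\Phi)+\tfrac12V_iV_j\,\mathcal N''[\Phi](l_i,l_j)+O(\delta^3).$$
At the same point, $\partial_T\Psi=D_{ij}V_{ij}\Phi'+O(\delta^3)$. By (14), the terms in $V_i$, $V_{ij}$ and $V_iV_j$ cancel from the residual $\mathcal D$. Hence $\|\mathcal D\|\le C\delta^3$, and
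$$\int_{T_1}^\infty\|\mathcal D\|\,dT\le CT_0^{-1/2}.$$
For large $T_0$, the function $\Psi$ also satisfies the closeness hypothesis of Lemma 4.

*Step 4: matching.* Fix a large $T_0$ and let $T_1\to\infty$. By Lemma 5,
$$\sup_{x,z}|\varphi(x,z,T_1)-\Phi(z+b(x))|\to0,\qquad\sup_x\sup_{|a|\le L}|b(x+a)-b(x)|\to0$$
for every $L$, uniformly over the family. The second limit and the boundedness of $b$ give $\|V(\cdot,T_1)-b\|\to0$. Thus $\|\varphi-\Psi\|\le CT_0^{-1/2}+o(1)$ at time $T_1$.

Lemma 4, applied from above and below, gives the same bound for all $T\ge T_1$, with a larger constant. Finally, $\|\Psi-\Phi(z+V)\|\le CT_0^{-1/2}$. Choosing first $T_0$ and then $T_1$ completes the proof. ∎
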